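# On the Misclassification Probability of the D-criterion for General Populations: Two Moments, Optimal Rates and the Boundary p = n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao (2016) gave a normal approximation to the misclassification probability of the determinant-based criterion, assuming more than four moments and $p/n\to y\in(0,1)$. We prove a finite-sample approximation that is uniform in the means and the covariance matrix. In their regime it is consistent as soon as the variances are finite. With four moments and comparable groups its error is $O((n-p+1)^{-1/2})$, even when $p/n\to1$. With tails of index $r\in(2,4)$ the error is $O((n-p+1)^{2/r-1})$. Both rates are optimal for the error conditional on the training data. For bounded $n-p$ the conditional error has an explicit random limit, whose mean is a Student tail probability. We also show that the normal approximation holds for all mean differences if and only if the population of the new observation is normal.

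## 1 Introduction

Discriminant analysis with dimension comparable to the sample size is well understood for normal populations. Saranadasa (1993) studied the determinant-based (D-) criterion, and Wang and Jiang (2018) derived the limiting errors of the linear rule and its regularized version. Yamada et al. (2017) and Fujikoshi (2019) obtained expansions and error bounds from exact normal representations.

For other populations the discriminant score need not be asymptotically normal. Mai and Liao (2024) showed that the score of a ridge-regularized classifier behaves like a non-normal signal term plus independent normal noise. They assume symmetric factors with bounded fourth moments, of which a fixed number are informative. Yaakoubi et al. (2026) obtained the same form for concentrated data and strongly convex penalties, assuming asymptotic normality of the estimator. Steinberger and Leeb (2023) describe a similar effect for least squares prediction. The convolution in our formula is thus a known phenomenon. To our knowledge, optimal rates, infinite fourth moments and the case $p/n\to1$ have not been treated for the unregularized rule under non-normal populations.

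Let $x_1,\dots,x_{n_1}$ and $y_1,\dots,y_{n_2}$ be independent samples from $p$-dimensional populations $\Pi_1,\Pi_2$ with means $\mu_1,\mu_2$ and a common covariance matrix $\Sigma$. Put $n=n_1+n_2-2$, $\alpha_i=n_i/(n_i+1)$ and
$$A=\sum_i(x_i-\bar x)(x_i-\bar x)^\top+\sum_j(y_j-\bar y)(y_j-\bar y)^\top .$$
The D-criterion adds a new observation $z$ to the group that gives the smaller within-group determinant. Equivalently, it chooses $\Pi_2$ when
$$K(z)=\alpha_1(z-\bar x)^\top A^{-1}(z-\bar x)-\alpha_2(z-\bar y)^\top A^{-1}(z-\bar y)>0 .$$
Write $P(2|1)$ for the probability of this event when $z\in\Pi_1$, and $\Delta$ for the Mahalanobis distance between the populations. Theorem 1 of Li and Yao (2016) assumes i.i.d. latent components with $4+b'$ moments, $p/n\to y\in(0,1)$ and $n_1/n\to\lambda\in(0,1)$. It states that
$$P(2|1)-\Phi(\vartheta_1)\to0,\qquad \vartheta_1=-\frac{\Delta^2\sqrt{1-y}}{2\sqrt{\Delta^2+y/\{\lambda(1-\lambda)\}}}.\tag{1}$$

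Our main contribution is an inequality that replaces (1). It needs two moments, covers every $p$ between a fixed fraction of $n$ and $n$ itself, and yields optimal rates. It also shows that (1) needs an additional hypothesis.

Section 2 gives the inequality and the matching lower bounds. Section 3 treats bounded $n-p$, and Section 4 concludes. The proofs are in the appendix.

## 2 The D-criterion when n − p is large

### 2.1 Data generation model

Fix a random variable $\eta\ge1$. Call a random vector $w$ *admissible* if its components are independent, have mean 0 and variance 1, and satisfy $P(|w_l|>t)\le P(\eta>t)$ for all $t$. We assume:

(a) An observation from $\Pi_1$ is $\Gamma x^*+\mu_1$, with $\Gamma$ invertible and $x^*$ admissible.

(b) An observation from $\Pi_2$ is $\Gamma y^*+\mu_2$, with $y^*$ admissible.

The components may have different laws. In the i.i.d. model of Li and Yao, take $\eta=\max(1,|x_1^*|,|y_1^*|)$. Set
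$$\tilde\mu=\Gamma^{-1}(\mu_2-\mu_1),\qquad m=n-p+1,\qquad n_*=\min(n_1,n_2),$$
so that $\Delta=|\tilde\mu|$, where $|\cdot|$ is the Euclidean norm.

Let $P_\Omega$ be the conditional probability, given the training data, that $z\in\Pi_1$ is misclassified. Then $P(2|1)=\mathrm EP_\Omega$. When $A$ is singular, the rule may be defined arbitrarily.

### 2.2 Asymptotic misclassification probability

Let $G$ be standard normal and independent of $x^*$. The approximation is
$$\Psi=P\Big(\tilde\mu^\top x^*+\sigma G>\frac{\Delta^2}2\Big),\qquad \sigma^2=\frac pm\Big(\Delta^2+\frac n{n_1}+\frac n{n_2}\Big).$$
Its accuracy is described by $\ell(t)=\mathrm E\,\eta^2(1\wedge t\eta)$ and
$$\omega_k=\inf_{M\ge1}\Big\{\mathrm E\,\eta^21_{\eta>M}+\sqrt{\mathrm E(\eta\wedge M)^4/k}\Big\}+\mathrm E\,\eta^2\ell(\eta/\sqrt k),\qquad \varepsilon=\omega_m+\sum_{k=m}^n\frac{\omega_k}k .$$

**Theorem 1.** *In the model (a)–(b), suppose that*

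1. *$y_0n\le p\le n$ for some $y_0>0$;*
2. *$\mathrm E\eta^2<\infty$.*

*Then there is a constant $C$, depending only on $y_0$ and the law of $\eta$, such that*
$$|P(2|1)-\Psi|\le \mathrm E|P_\Omega-\Psi|\le C\varepsilon\Big(1+\sqrt{m/n_*}\Big).\tag{2}$$

The proof is in Appendix A.1. Nothing is assumed about the size or direction of $\tilde\mu$. The bound specializes as follows.

**Corollary 1.** *If $\mathrm E\eta^4<\infty$, the right side of (2) is $O(m^{-1/2}+n_*^{-1/2})$. If $n_*/n$ is bounded away from zero, then the right side*

1. *is $O(m^{2/r-1})$ when $P(\eta>t)=O(t^{-r})$ with $2<r<4$;*
2. *tends to zero when $n\to\infty$ and $\limsup p/n<1$, with no further moment condition;*
3. *tends to zero whenever $m\to\infty$, provided $\mathrm E\eta^2\log\eta<\infty$.*

We next compare $\Psi$ with $\Phi(\vartheta_1)$.

**Corollary 2.** *Let $x^*$ and $y^*$ each have i.i.d. components with a fixed standardized law. Let $p/n\to y\in(0,1)$ and $n_1/n\to\lambda\in(0,1)$. Then (1) holds if $\max_l|\tilde\mu_l|\to0$. It holds for every sequence $\tilde\mu$ if and only if $x_1^*$ is normal.*

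Hence (1) is correct, already with two moments, when the standardized mean difference is delocalized. Delocalized differences are the main interest of Li and Yao, but their theorem does not assume them, and the Lyapounov condition invoked in its proof can fail otherwise.

For example, take symmetric $\pm1$ components, $y=0.1$, $\lambda=1/2$ and $\tilde\mu=(2,0,\dots,0)^\top$. Then $P(2|1)\to\frac14+\frac12\Phi(-3\sqrt2)\approx0.250$, whereas $\Phi(\vartheta_1)\approx0.183$.

### 2.3 Optimality of the rates

No deterministic approximation of $P_\Omega$ can improve the rates in $m$.

**Theorem 2.** *Let $n_1=n_2$. In each of the following cases there is $c>0$ such that the bound holds for all large $n$.*

1. *For normal populations with $y_0n\le p\le n$ and $\Delta^2=n/m$,*
$$\inf_{t\in\mathbb R}\mathrm E|P_\Omega-t|\ge c\,m^{-1/2}.$$
2. *For standardized Student $t_r$ components with $2<r<4$, $p/n\to y\in(0,1)$ and $\tilde\mu=(1,0,\dots,0)^\top$,*
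$$\inf_{t\in\mathbb R}\mathrm E|P_\Omega-t|\ge c\,m^{2/r-1}.$$

The proof is in Appendix A.3. In particular, no moment of order below four guarantees the root-$n$ rate.

## 3 The D-criterion when n − p is bounded

For bounded $m$, Theorem 1 gives no information. In this regime the conditional error can stay random. Let $\chi_k$ denote the square root of a $\chi^2_k$ variable.

**Theorem 3.** *In the model (a)–(b), suppose that*

1. *$m\ge1$ is fixed, $n_*\to\infty$ and $\Delta/\sqrt n\to a\in[0,\infty]$;*
2. *$\mathrm E\eta^2\log\eta<\infty$.*

*Then $P_\Omega\Rightarrow\Phi(-a\chi_{m+1}/2)$. Consequently $P(2|1)\to P(t_{m+1}>a\sqrt{m+1}/2)$.*

The proof is in Appendix A.4. This limit depends neither on the component laws nor on the direction of $\tilde\mu$. For $p=n$ it involves Student's law with two degrees of freedom.

Theorems 1 and 3 combine into one formula. Suppose that $\mathrm E\eta^2\log\eta<\infty$ and that $n_*/n$ is bounded away from zero. Then, uniformly in $\tilde\mu$ and in $y_0n\le p\le n$,
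$$P(2|1)-P\Big(\tilde\mu^\top x^*+\sigma\sqrt m\,\frac{G}{\chi_{m+1}}>\frac{\Delta^2}2\Big)\to0,$$
where $x^*$, $G$ and $\chi_{m+1}$ are independent. To see this, pass to subsequences. If $m\to\infty$, then $\sqrt m\,G/\chi_{m+1}$ tends to $G$ in Kolmogorov distance. If $m$ is fixed and $\Delta/\sqrt n\to a$, then $\Delta/(\sigma\sqrt m)\to0$ and $\Delta^2/(\sigma\sqrt m)\to a$.

## 4 Conclusion

We have determined the misclassification probability of the D-criterion for populations with independent components, for all mean differences and for dimensions up to $p=n$. Finite variance suffices when $p/n\to y\in(0,1)$, and the rates for the conditional error are optimal.

We do not know whether the logarithmic moment is needed when $p/n\to1$. Also, the lower bounds concern $P_\Omega$ with equal group sizes, and its mean $P(2|1)$ may converge faster.

## Appendix: Technical proofs

The rule is affine invariant. We therefore take $\Gamma=I$ and $\mu_1=0$, write $\mu=\tilde\mu$, and from now on let $\bar x,\bar y$ be the averages of the centered vectors $x_i^*,y_j^*$. Constants $c,C>0$ depend only on $y_0$ and the law of $\eta$, and $\|\cdot\|_F$ is the Frobenius norm.

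We use three classical results.

**(F1)** (Talagrand 1996) If $X$ has independent components bounded by $M$ and $f$ is convex and 1-Lipschitz, then $P(|f(X)-\operatorname{med}f(X)|>t)\le4e^{-t^2/(16M^2)}$.

**(F2)** (Esseen 1945, 1966) Suppose two laws have characteristic functions $f,g$, and the second has density at most 1. For every $T>0$, their Kolmogorov distance is at most $C\int_0^T|f-g|\,dt/t+C/T$. Also, for a random vector $X\in\mathbb R^q$,
$$P(|X|\le t)\le C_{q,c}\,t^q\int_{|\theta|\le c/t}|\mathrm Ee^{i\theta^\top X}|\,d\theta .$$

**(F3)** (From Muirhead 1982, Theorems 3.2.10–3.2.11) Let $\mathcal W\sim W_q(\nu,I)$ be Wishart with $\nu\ge q$. If $\Xi$ is $q\times k$ of rank $k$, then $(\Xi^\top\mathcal W^{-1}\Xi)^{-1}\sim W_k(\nu-q+k,(\Xi^\top\Xi)^{-1})$. For a unit vector $e$, the vector $\mathcal W^{-1}e/(e^\top\mathcal W^{-1}e)$ has the law of $e+g/\chi_{\nu-q+2}$, where $g$ is standard normal on $e^\perp$ and independent of $\chi_{\nu-q+2}$.

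The function $\ell$ is concave and nondecreasing, with $\ell(0+)=0$. Hence it is subadditive and $\ell(st)\le(1+s)\ell(t)$. Moreover $\ell(t)\ge1\wedge t$, and $\omega_k$ is nonincreasing with $\omega_k\ge\ell(k^{-1/2})\ge k^{-1/2}$.

The characteristic function $\phi$ of an admissible variable satisfies $|\phi''(x)+1|\le2\ell(|x|)$. So there is $c_1\in(0,1)$ such that, for $|x|\le c_1$ and $\psi=\log\phi$,
$$|\phi(x)|\le e^{-x^2/4},\qquad|\psi'(x)|\le2|x|,\qquad|\psi''(x)+1|\le C\ell(|x|).\tag{3}$$

### A.1 Proof of Theorem 1

Write $X\preceq\varepsilon$ if $\mathrm E(1\wedge|X|)\le C\varepsilon$, where $1\wedge|X|$ is read as 1 when $X$ is undefined. This relation is preserved by finite sums and bounded factors, and events of probability $O(\varepsilon)$ may be discarded when proving it. It implies $P(|X|>c)\le C\varepsilon$ and $\mathrm E(1\wedge s|X|)\le C(1+s)\varepsilon$.

The proof adds and removes variables one at a time, in the spirit of the leave-one-predictor-out method of El Karoui et al. (2013). We start with estimates for a single variable.

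**Lemma 1.** *Let $w$ be admissible, $Q$ an orthogonal projection of rank $k\ge1$, and $U=w^\top Qw$.*

1. *For symmetric $H$ we can write $w^\top Hw-\operatorname{tr}H=D_1(H)+D_2(H)$, with both terms centered and linear in $H$, so that*
$$\mathrm E|D_1(H)|\le C\omega_k\sum_i|H_{ii}|,\qquad \mathrm ED_2(H)^2\le Ck\omega_k^2\|H\|_F^2 .$$
2. *$\mathrm E\,(a+\rho^\top w)^2(1\wedge|U/k-1|)\le C\omega_k(a^2+|\rho|^2)$ for every scalar $a$ and vector $\rho$.*
3. *$P(U<k/16)\le Ce^{-ck}$.*
4. *$\mathrm E\,(\rho^\top w)^2(1\wedge t|\rho^\top w|)\le C\ell(t)$ for $|\rho|\le1$ and $t>0$.*

*Proof of Lemma 1.* (1) Choose $M\ge1$ so that $\tau=\mathrm E\eta^21_{\eta>M}\le2\omega_k$ and $\gamma=\mathrm E(\eta\wedge M)^4\le4k\omega_k^2$. Let $I_i=1_{|w_i|>M}$ and
$$D_1=\sum_iH_{ii}(w_i^2I_i-\mathrm Ew_i^2I_i).$$
Then $\mathrm E|D_1|\le2\tau\sum|H_{ii}|$. The remainder $D_2$ is a sum of uncorrelated terms, and $\mathrm ED_2^2\le2\gamma\|H\|_F^2$.

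(2) Part 1 gives $\mathrm E|U/k-1|\le C\omega_k$, so we may take $a=0$ and $|\rho|=1$. Let $\hat w_i$ be $w_i(1-I_i)$ minus its mean, and put $\xi=\rho^\top\hat w$. Since $\mathrm E(\rho^\top w-\xi)^2\le\tau$, it suffices to bound $\mathrm E\xi^2(|D_1|+|D_2|)/k$ for $H=Q$.

On $\{I_i=1\}$ we have $|\hat w_i|\le1$. Hence $\mathrm E\xi^2w_i^2I_i\le\tau$, and $\mathrm E\xi^2|D_1|\le2k\tau$.

The off-diagonal part of $\xi^2$ has second moment at most 2, so it contributes at most $C\sqrt{\gamma k}$ to $\mathrm E\xi^2|D_2|$. For the diagonal part, the sum of the terms of $D_2$ involving $w_i$ has second moment at most $C\gamma\sum_jQ_{ij}^2\le C\gamma$. The other terms are independent of $w_i$. As $\mathrm E\hat w_i^4\le16\gamma$, we get $\mathrm E\hat w_i^2|D_2|\le C(\gamma+\sqrt{\gamma k})$. The total bound is $C(\tau+\sqrt{\gamma/k}+\gamma/k)\le C\omega_k$.

(3) Choose $M_0\ge1$ with $\mathrm E\eta^21_{\eta>M_0}\le1/8$, and let $J=\{i:|w_i|\le M_0\}$. Then $P(i\in J)\ge7/8$ and $\operatorname{Var}(w_i\mid i\in J)\ge1/2$. By Hoeffding's inequality, $\sum_{i\in J}Q_{ii}\ge k/2$ except with probability $e^{-ck}$. Given such a $J$ and the components outside it, $|Qw|^2$ has mean at least $k/4$. By (F1), the conditional median of $|Qw|$ is at least $\sqrt k/2-C$. A second use of (F1) gives the claim.

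(4) Truncate at $1/t$ and recenter, which gives $\rho^\top w=\xi_1+\xi_2$ with $\xi_1$ the bounded part. The integrand is at most $8t|\xi_1|^3+4\xi_2^2$. We have $\mathrm E\xi_2^2\le\ell(t)$. Rosenthal's inequality gives $t\,\mathrm E|\xi_1|^3\le Ct\max_i\mathrm E|w_i|^31_{|w_i|\le1/t}\le C\ell(t)$. ∎

Let $W$ be the $(n+2)\times p$ matrix with rows $x_i^*,y_j^*$. Its columns $w_1,\dots,w_p$ are independent and admissible. Let $\mathcal E$ be the span of the two group indicators $1_X,1_Y$.

For $I\subset\{1,\dots,p\}$, let $Q_I$ be the projection onto the orthogonal complement of $\mathcal E+\operatorname{span}(w_j:j\in I)$. Call $I$ *regular* if $Q_I$ has rank $n-|I|$. Subsets of regular sets are regular. The matrix $A=W^\top Q_\emptyset W$ is invertible exactly when the full set is regular.

For a deterministic pair $v=(h,u)\in\mathcal E\times\mathbb R^p$, put
$$d_v=u-W^\top h,\qquad V=\|v\|^2=|u|^2+(n+1)|h|^2,\qquad B=mA^{-1}.$$
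For regular $I$, let $\rho_I$ be the shortest vector whose projection on $\mathcal E$ is $h$ and which satisfies $w_j^\top\rho_I=u_j$ for $j\in I$. Let $S_I=|\rho_I|^2$. We have $Q_I\rho_I=0$. If $j\notin I$ and $U=w_j^\top Q_Iw_j>0$, then
$$\rho_{I\cup j}=\rho_I+\frac{u_j-w_j^\top\rho_I}{U}\,Q_Iw_j,\qquad S_{I\cup j}=S_I+\frac{(u_j-w_j^\top\rho_I)^2}U .\tag{4}$$

We omit the subscript for the full set, and write $-j$ or $-jk$ when one or two indices are removed. Put $U_j=w_j^\top Q_{-j}w_j$. Since $\rho=h+Q_\emptyset WA^{-1}d_v$, comparing the coefficient of $w_j$ with (4) gives
$$S=|h|^2+d_v^\top A^{-1}d_v,\qquad (Bd_v)_j=\frac m{U_j}(u_j-w_j^\top\rho_{-j}),\qquad B_{jj}=\frac m{U_j}.\tag{5}$$

The next lemma is an isotropic law for the inverse itself. For related results on resolvents under stronger moment conditions, see Bai et al. (2007), Bloemendal et al. (2014) and Ma and Misiakiewicz (2026).

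**Lemma 2.** *If $\|v\|=1$, then $mS-1\preceq\varepsilon$. If $\|v\|,\|v'\|\le C$, then*
$$d_v^\top Bd_{v'}-u^\top u'-p\,h^\top h'\preceq\varepsilon .$$

*Proof of Lemma 2.* Let $\rho_{(l)}$ and $Q_{(l)}$ correspond to $I=\{1,\dots,l\}$. Put
$$k_l=n-l+1,\qquad U_{(l)}=w_l^\top Q_{(l-1)}w_l,\qquad T_l=k_l|\rho_{(l)}|^2 .$$
Then $T_0+|u|^2=1$ and $T_p=mS$. Let $\mathcal G_l$ be the event that $U_{(i)}\ge k_i/16$ and $T_i\le2$ for $1\le i\le l$.

On $\mathcal G_{l-1}$, the projection $Q_{(l-1)}$ has rank $k_l$, and $H=\rho_{(l-1)}\rho_{(l-1)}^\top$ has trace at most $2/k_l$. Write $\xi_l=w_l^\top\rho_{(l-1)}$. If also $U_{(l)}\ge k_l/16$, then (4) and Lemma 1(1) with $k=k_l$ give
$$T_l-T_{l-1}-u_l^2=-2u_l\xi_l+D_2(H)+D_1(H)+(u_l-\xi_l)^2(k_l/U_{(l)}-1).$$
For $x\ge1/16$ we have $|1/x-1|\le16(1\wedge|x-1|)$. Accordingly, define
$$Z_l=1_{\mathcal G_{l-1}}\{-2u_l\xi_l+D_2(H)\},$$
$$R_l=1_{\mathcal G_{l-1}}\{|D_1(H)|+16(u_l-\xi_l)^2(1\wedge|U_{(l)}/k_l-1|)\}.$$
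The $Z_l$ are martingale differences. By Lemma 1,
$$\sum_l\mathrm EZ_l^2\le C\sum_l\frac{u_l^2+\omega_{k_l}^2}{k_l}\le C\varepsilon^2,\qquad\sum_l\mathrm ER_l\le C\sum_l\omega_{k_l}\Big(u_l^2+\frac1{k_l}\Big)\le C\varepsilon .$$
By Doob's inequality, $\Theta=\max_l|\sum_{i\le l}Z_i|+\sum_lR_l$ has mean at most $C\varepsilon$.

The events $\mathcal G_{l-1}\cap\{U_{(l)}<k_l/16\}$ have total probability at most $Ce^{-cm}\le C\varepsilon$. Outside them and on $\{\Theta\le1\}$, induction on $l$ shows that $\mathcal G_p$ holds and that $|T_p-1|\le\Theta$. This proves the first claim. The second follows from (5), the identity $n+1-m=p$, and polarization. ∎

Call an index $j$ *bad* if $U_j<m/16$, and *good* otherwise. When $m$ is much smaller than $\log n$, bad indices cannot be ruled out, so we bound their total weight.

**Lemma 3.** *There is $c_0>0$ such that:*

1. *if $n-|I|\le\sqrt n$, then $P(I\text{ regular},\ \max_i(Q_I)_{ii}>n^{-2c_0})\le Cn^{-2}$;*
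2. *$P(A\text{ invertible},\ \sum_{j\text{ bad}}B_{jj}>p/m^2)\le C/m$.*

*Proof of Lemma 3.* We may assume that $n$ is large, and in part 2 that $m$ is large.

(1) Put $\nu=\lceil\sqrt n\rceil$ and add the columns of $I$ one by one. Suppose the current projection $Q$ has rank $k>\nu$ and $Q_{ii}>0$. A new column $w$ with $U=w^\top Qw>0$ multiplies $Q_{ii}$ by $1-\xi^2/U$, where $\xi=(Qw)_i/\sqrt{Q_{ii}}$. By Lemma 1(4),
$$1=\mathrm E\xi^2\le\tfrac14+t^{-2}P(|\xi|\ge\tfrac12)+C\ell(t).$$
Taking $t$ small gives $P(|\xi|\ge1/2)\ge2c$. Since $P(U>k/c)\le c$, we have $\xi^2/U\ge c/(4k)$ with probability at least $c$. Hence
$$\mathrm E[(1-\xi^2/U)^\nu;\,U>0]\le e^{-c'\nu/k}.$$
Multiplying over $\nu<k\le n$ gives $\mathrm E[(Q_I)_{ii}^\nu;\,I\text{ regular}]\le n^{-c'\nu/3}$. Markov's inequality and a union bound prove the claim with $c_0=c'/12$.

(2) If $m>\sqrt n$, use Lemma 1(3) and a union bound. Otherwise fix an integer $q\ge\max(5,2/c_0)$. Condition on a $Q_{-j}$ that has rank $m$ and diagonal entries at most $n^{-2c_0}$.

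Let $O$ have $q$ orthonormal columns in the range of $Q_{-j}$. Its rows have norm at most $n^{-c_0}$. Applying (3) and (F2) to $O^\top w_j$ gives
$$P(U_j\le t^2)\le Ct^q\qquad(t\ge n^{-c_0}).$$
Thus $P(U_j<n^{-2c_0})\le Cn^{-2}$ and $\mathrm E[U_j^{-2};\,U_j\ge n^{-2c_0}]\le C$. By Cauchy–Schwarz and Lemma 1(3),
$$\mathrm E[U_j^{-1};\,n^{-2c_0}\le U_j<m/16]\le Ce^{-cm}.$$
Part 1 and Markov's inequality now bound the required probability by $C/n+Cm^3e^{-cm}$. ∎

We turn to the coefficients of the linear part of the score. Put
$$b=Bd_v,\qquad\zeta=b-u,\qquad s^2=pV/m .$$
In Lemmas 4 and 5 we scale $v$ so that $s=1$. Then $|u|^2\le V=m/p\le1/y_0$.

**Lemma 4.** *For every deterministic unit vector $e$ and every deterministic index set $J$, each of the following is $\preceq\varepsilon$:*
$$e^\top\zeta,\qquad\sum_{j\in J}\zeta_j^2-\frac{|J|}p,\qquad\Lambda=\sum_j\zeta_j^2\,\ell(|u_j|+|\zeta_j|),$$
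$$R=\frac1p\sum_j|B_{jj}-1|+\frac1p\Big(\sum_{i\ne j}B_{ij}^2\Big)^{1/2}.$$

*Proof of Lemma 4.* The first claim is Lemma 2 with $v'=(0,e)$. That lemma also gives $pS-1\preceq\varepsilon$. By Lemma 3, we may therefore work on the event where $A$ is invertible, $S\le2/p$ and $\sum_{\rm bad}B_{jj}\le p/m^2$. On this event, $b_j^2\le mS\,B_{jj}$ gives
$$\sum_{j\text{ bad}}b_j^2\le2/m.\tag{6}$$

For regular $I$, let $\bar\rho_I$ be the projection of $\rho_I$ onto the centered ball of radius $\sqrt{2/p}$. For other $I$, put $\bar\rho_I=0$. Define
$$g_j=-w_j^\top\bar\rho_{-j},\qquad\kappa_j=(1\wedge|U_j/m-1|)\,1_{\{-j\text{ regular}\}} .$$
On our event $\bar\rho_{-j}=\rho_{-j}$, so (5) gives $\zeta_j=g_j+(u_j+g_j)(m/U_j-1)$. Since $\kappa_j\ge15/16$ for bad $j$,
$$|\zeta_j^2-g_j^2|\le C(u_j^2+g_j^2)\kappa_j+2b_j^21_{j\text{ bad}}.$$
Lemma 1(2) and (6) yield
$$\sum_j|\zeta_j^2-g_j^2|\preceq\varepsilon.\tag{7}$$

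*The term $\Lambda$.* The function $\ell$ is bounded and subadditive, and $x\mapsto x\ell(\sqrt x)$ is Lipschitz. By (7), it suffices to bound $\sum_j g_j^2\{\ell(|u_j|)+\ell(|g_j|)\}$. By concavity and Lemma 1(4), its mean is at most
$$2\ell(|u|/\sqrt p)+C\,\mathrm E\eta^2\ell(\eta\sqrt{2/p})\le C\omega_m .$$

*The sum of squares.* By (4), (5) and (6),
$$\sum_j(S-S_{-j})=\frac1m\sum_jb_j(u_j+g_j)\le\frac Cm\Big\{1+\sum_j(u_j+g_j)^2\Big\}\preceq\varepsilon .$$
All terms on the left are nonnegative, so $\sum_JS_{-j}-|J|/p\preceq\varepsilon$. By (7), it remains to treat $\sum_J(g_j^2-|\bar\rho_{-j}|^2)$.

Decompose its $j$th term by Lemma 1(1), with $w=w_j$, $H=\bar\rho_{-j}\bar\rho_{-j}^\top$ and parameter $m$. The $D_1$ terms have total $L^1$ norm at most $C\omega_m$. Call the $D_2$ term $X_j$. Then $\sum_j\mathrm EX_j^2\le Cm\omega_m^2/p\le C\omega_m^2$.

For $k\ne j$, define $X_{jk}$ like $X_j$, with $\bar\rho_{-jk}$ in place of $\bar\rho_{-j}$. Both $X_j$ and $X_{jk}$ have mean zero given the columns other than $w_j$, and $X_{jk}$ does not involve $w_k$. Therefore
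$$\mathrm EX_jX_k=\mathrm E(X_j-X_{jk})(X_k-X_{kj}).\tag{8}$$
We claim that
$$\mathrm E|\bar\rho_{-j}-\bar\rho_{-jk}|^2\le\frac Cm\Big(u_k^2+\frac1p\Big).\tag{9}$$
If $-jk$ is not regular, both vectors vanish. Otherwise the event $w_k^\top Q_{-jk}w_k<m/16$ contributes at most $Ce^{-cm}/p$. Off that event, (4) and $|\rho_{-j}|\ge|\rho_{-jk}|$ give
$$|\bar\rho_{-j}-\bar\rho_{-jk}|^2\le\Big(1\wedge\frac2{pS_{-jk}}\Big)\frac{16}m(u_k-w_k^\top\rho_{-jk})^2 .$$
Integrating over $w_k$ proves (9).

By the linearity of $D_2$ and (9), $\mathrm E(X_j-X_{jk})^2\le C\omega_m^2(u_k^2+1/p)/p$. Summing (8) gives $\mathrm E(\sum_JX_j)^2\le C\omega_m^2$, as required.

*The term $R$.* We have $|B_{jj}-1|\le16\kappa_j$ for good $j$, and $|B_{jj}-1|\le B_{jj}$ for bad $j$. This settles the diagonal.

For good $i\ne j$, apply (5) to the pair $(0,e_i)$, where $e_i$ is a coordinate vector. For this pair $S_{-j}\le S=1/U_i\le16/m$. Hence
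$$B_{ij}^2\le256\,(w_j^\top\rho_{-j})^21_{\{-j\text{ regular},\ S_{-j}\le16/m\}},$$
and the right side has mean at most $C/m$. Finally, $B_{ij}^2\le B_{ii}B_{jj}$ shows that pairs with a bad index contribute at most $2\operatorname{tr}B\sum_{\rm bad}B_{jj}\le Cp^2/m^2$ to $\sum B_{ij}^2$. ∎

Let $P_z$ and $\mathrm E_z$ refer to the new observation $z$ alone. Let $\mathcal D_J$ be the Kolmogorov distance between the $P_z$-law of $\sum_Jb_jz_j$ and the law of $\sum_Ju_jz_j+\sqrt{|J|/p}\,G$.

**Lemma 5.** *If $J$ is deterministic and $|J|\ge p/4$, then $\mathcal D_J\preceq\varepsilon$.*

*Proof of Lemma 5.* Let $\phi_j$ be the characteristic function of $z_j$, and let $\psi_j=\log\phi_j$ on $[-c_1,c_1]$. We compare
$$f(t)=\prod_J\phi_j(tb_j)\qquad\text{and}\qquad g(t)=e^{-t^2|J|/(2p)}\prod_J\phi_j(tu_j).$$
The set $J_0=\{j\in J:u_j^2\le8/(y_0p)\}$ has at least $p/8$ elements. Also $\sum_{J_0}b_j^2\ge\sum_{J_0}(\zeta_j^2+2u_j\zeta_j)$. By Lemma 4, the event
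$$\mathcal A=\Big\{|\zeta|^2\le2,\ \ \Lambda\le\tfrac1{200},\ \ \sum_{J_0}b_j^2\ge\tfrac1{10}\Big\}$$
has probability at least $1-C\varepsilon$. Work on $\mathcal A$, and let $0<t\le T=c_2/(\Lambda+p^{-1/2})$ with $c_2$ small.

For $j\in J_0$ we have $|tu_j|\le c_1/2$. Those $j\in J_0$ with $|t\zeta_j|>c_1/2$ satisfy $b_j^2\le4\zeta_j^2$. They contribute at most $4\Lambda(1+2t/c_1)\le1/20$ to $\sum_{J_0} b_j^2$. Applying (3) to the other indices of $J_0$ gives
$$|f(t)|\le e^{-t^2/80}.\tag{10}$$

The set $L=\{j\in J:|tu_j|>c_1/2\}$ is deterministic and has at most $Ct^2$ elements. Put
$$\mathcal R(t)=t\Big|\sum_{J\setminus L}\zeta_j\psi_j'(tu_j)\Big|+t(1+t)\sum_L|\zeta_j|+t^2\Big|\sum_J\zeta_j^2-\frac{|J|}p\Big|+t^2(1+t)\Lambda .$$
By (3), the coefficients $\psi_j'(tu_j)$ form a deterministic vector of norm at most $Ct$. Lemma 4 thus gives $\mathrm E[\mathcal R(t)1_{\mathcal A}]\le C\varepsilon\,t(1+t)^3$ for every $t>0$. We claim that, on $\mathcal A$ and for $t\le T$,
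$$|f(t)-g(t)|\le C\mathcal R(t)e^{-t^2/80}.\tag{11}$$

If $\mathcal R(t)$ exceeds a small constant, this follows from (10) and $|g(t)|\le e^{-t^2/8}$. Otherwise $(t\zeta_j)^2\ell(t|\zeta_j|)\le\mathcal R(t)$ forces $|t\zeta_j|\le c_1/2$ for all $j$. Taylor's formula and (3) then give
$$\sum_{J\setminus L}\{\psi_j(tb_j)-\psi_j(tu_j)\}=-\frac{t^2|J|}{2p}+O(\mathcal R(t)).$$
The two products over $L$ differ by at most $t\sum_L|\zeta_j|\le\mathcal R(t)$. This proves (11).

By (F2), on $\mathcal A$,
$$\mathcal D_J\le C\int_0^\infty\mathcal R(t)e^{-t^2/80}\frac{dt}t+C(\Lambda+p^{-1/2}).$$
Taking expectations on $\mathcal A$ completes the proof. ∎

We now prove (2). Since $\varepsilon\ge m^{-1/2}$, we may assume that $m$, and hence $p$, is large. Take
$$h=\frac{1_X}{n_1+1}-\frac{1_Y}{n_2+1},\qquad u=\alpha_2\mu,\tag{12}$$
without rescaling. Then $d_v=\alpha_2(\bar y+\mu)-\alpha_1\bar x$ and $V\asymp\Delta^2+n/n_*$. In particular,
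$$\frac n{n_*s}\le C\sqrt{m/n_*}.\tag{13}$$
Expanding the statistic gives $mK(z)/2=b^\top z+\Upsilon-\theta$, where
$$2\Upsilon=(\alpha_1-\alpha_2)(z^\top Bz-p),$$
$$2\theta=\alpha_2(\bar y+\mu)^\top B(\bar y+\mu)-\alpha_1\bar x^\top B\bar x-(\alpha_1-\alpha_2)p .$$
We pass from $P_\Omega=P_z(b^\top z+\Upsilon>\theta)$ to $\Psi$ in four steps. Each costs at most $C\varepsilon(1+\sqrt{m/n_*})$ in $L^1$.

*Step 1: the quadratic term.* Partition the indices into sets $J_1,J_2,J_3$ of size at least $p/4$. Each term $B_{jj}z_j^2-1$ or $B_{jk}z_jz_k$ misses at least one block. Grouping the terms gives $\Upsilon=\Upsilon_1+\Upsilon_2+\Upsilon_3$, where $\Upsilon_i$ involves no component in $J_i$. Since $|\alpha_1-\alpha_2|\le1/n_*$, Lemma 1(1) gives
$$\mathrm E_z|\Upsilon_i|\le Cp(R+\omega_m)/n_* .$$
Conditioning on the components outside $J_i$, we obtain
$$|P_\Omega-P_z(b^\top z>\theta)|\le\sum_iP_z(|b^\top z-\theta|\le3|\Upsilon_i|)\le\frac{Cp}{n_*s}(R+\omega_m)+2\sum_i\mathcal D_{J_i},$$
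where $\mathcal D_J$ refers to $v/s$. Now use (13) and Lemmas 4 and 5.

*Step 2: the linear term.* By Lemma 5, $P_z(b^\top z>\theta)-F(\theta)\preceq\varepsilon$, where $F(x)=P(u^\top z+sG>x)$.

*Step 3: the threshold.* Apply Lemma 2 to the pairs $(-1_Y/n_2,\mu)$ and $(-1_X/n_1,0)$, each divided by $\sqrt V$. Since $\alpha_i(1+1/n_i)=1$, we get $(\theta-\theta_0)/V\preceq\varepsilon$ with $\theta_0=\alpha_2\Delta^2/2$.

From $-F'(x)=s^{-1}\mathrm E\,\Phi'((x-u^\top z)/s)$ we have $(s+|x|)|F'(x)|\le C(1+|u|/s)\le C$. Hence
$$|F(\theta)-F(\theta_0)|\le1\wedge\frac{C|\theta-\theta_0|}{s+\theta_0}.$$
By (13), $V/(s+\theta_0)\le C(1+\sqrt{m/n_*})$, which gives the required bound.

*Step 4: the scale.* We have $F(\theta_0)=P(\mu^\top z+(s/\alpha_2)G>\Delta^2/2)$ and $s/\alpha_2=\sigma\{1+O(1/n_*)\}$. Thus $|F(\theta_0)-\Psi|\le C/n_*$.

Theorem 1 is proved. ∎

### A.2 Proofs of Corollaries 1 and 2

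For $0<\beta\le1$, the last term of $\omega_k$ is at most $(\mathrm E\eta^{2+\beta})^2k^{-\beta/2}$. With four moments, take $\beta=1$ and $M\to\infty$ to get $\omega_k=O(k^{-1/2})$.

For tails of index $r$, take $M=k^{1/r}$ and $\beta=2-4/r$. Since $2+\beta<r$, this gives $\omega_k=O(k^{2/r-1})$.

In general, truncation at $k^{1/8}$ gives
$$\omega_k\le C\big(\mathrm E\eta^21_{\eta>k^{1/8}}+k^{-1/4}\big).$$
Thus $\omega_k\to0$, and $\sum_k\omega_k/k<\infty$ when $\mathrm E\eta^2\log\eta<\infty$. Together with $\varepsilon\le\omega_m\{2+\log(n/m)\}$, these bounds prove Corollary 1.

For Corollary 2, we now know that $P(2|1)-\Psi\to0$. Put
$$\varsigma^2=\frac{\Delta^2+y/\{\lambda(1-\lambda)\}}{1-y}.$$
Then $(\Delta^2+\sigma^2)/\varsigma^2\to1$ and $\vartheta_1=-\Delta^2/(2\varsigma)$. This proves (1) for normal $x_1^*$.

If $\max_l|\mu_l|\to0$, pass to a subsequence along which $\Delta$ converges in $[0,\infty]$. Use Lindeberg's theorem if the limit is finite, and Chebyshev's inequality otherwise.

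Conversely, suppose that (1) holds for all $\mu$. Fix $\beta\in(0,1)$ so small that $\beta\varsigma\le\Delta$ for all $\Delta\ge1$. For fixed $\Delta\ge1$, choose $\mu$ of norm $\Delta$, with first component $\beta\varsigma$ and all other components equal. Lindeberg's theorem gives
$$P\big(\beta x_1^*+\sqrt{1-\beta^2}\,G>t\big)=\Phi(-t),\qquad t=\Delta^2/(2\varsigma).$$
These values of $t$ cover a half-line. Both sides are real analytic, so they agree for all $t$. Comparing characteristic functions shows that $x_1^*$ is normal. ∎

### A.3 Proof of Theorem 2

(1) Let $d=\mu+\bar y-\bar x$ and $o=(\mu+\bar x+\bar y)/2$. Then
$$P_\Omega=\Phi\big(-o^\top A^{-1}d/|A^{-1}d|\big),$$
where $A\sim W_p(n,I)$ is independent of $(d,o)$. By (F3), $P_\Omega$ has the law of $\Phi(-f(\chi_{m+1}))$, with
$$f(x)=\frac{a_1x+a_2}{\sqrt{x^2+|g|^2}},\qquad a_1=\frac{o^\top d}{|d|},\qquad a_2=o^\top g .$$
Here $g$ is conditionally standard normal on $d^\perp$, and $\chi_{m+1}$ is independent of $(d,o,g)$.

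We have $\Delta\ge1$ and $2o^\top d=\Delta^2+O_P(\Delta/\sqrt n)$. For large $n$, with probability at least $1/2$,
$$a_1\asymp\Delta,\qquad|a_2|\le C\Delta,\qquad|g|^2\asymp n .$$
On this event, for $x\in[\sqrt m,\sqrt m+3]$, we have $|f(x)|\le C$ and
$$f'(x)=\frac{a_1|g|^2-a_2x}{(x^2+|g|^2)^{3/2}}\ge\frac{c\Delta}{\sqrt n}=\frac c{\sqrt m}.$$
The variable $\chi_{m+1}-\sqrt m$ falls in each of $[0,1]$ and $[2,3]$ with probability bounded below uniformly in $m$. The claim follows.

(2) Let $x$ be a standardized $t_r$ variable, and take $\eta=1+2|x|$. Put $\epsilon_n=n^{2/r-1}$ and $M=\kappa n^{1/r}$, where $\kappa>0$ is a small constant. Let $\mathcal T$ be the event that all entries of $w_1$ lie in $[-M,M]$. For fixed $\kappa$, $P(\mathcal T)$ has a positive limit.

Given $|x|\le M$, the variable $x$ is centered with variance $1-\beta$, where $\beta\sim c\kappa^{2-r}\epsilon_n$. This conditional law differs from that of $x$ by $O(1/n)$ in total variation, so using it for $z_1$ changes $P_\Omega$ by $O(1/n)$.

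Given $\mathcal T$, and for large $n$, the training data follow the model (a)–(b) with the same $\eta$ and with standardized mean difference $e_1/\sqrt{1-\beta}$. Let $\Psi^\circ$ be the approximation for that model. By Theorem 1, for large $n$,
$$\mathrm E|P_\Omega-\Psi|\le C_0\epsilon_n,\qquad\mathrm E\big(|P_\Omega-\Psi^\circ|\,\big|\,\mathcal T\big)\le C_0\epsilon_n,\tag{14}$$
with $C_0$ independent of $\kappa$.

Let $g(s)=P(x+sG>1/2)$. Then $\Psi=g(\sigma)$ and $\Psi^\circ=g(\sigma^\circ)+O(1/n)$, where
$$(\sigma^\circ)^2=\frac pm\Big\{1-\beta+(1-\beta)^2\Big(\frac n{n_1}+\frac n{n_2}\Big)\Big\}\le(1-\beta)\sigma^2 .$$
Let $f$ and $\varphi_s$ be the densities of $x$ and $sG$. The heat equation and the symmetry of $f$ give
$$g'(s)=-s\int_0^\infty f'(t)\{\varphi_s(\tfrac12-t)-\varphi_s(\tfrac12+t)\}\,dt>0 .$$
Since $\sigma$ has a positive finite limit, $\Psi-\Psi^\circ\ge c\kappa^{2-r}\epsilon_n$ for large $n$. Choose $\kappa$ so that this is at least $6C_0\epsilon_n$.

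By (14) and Markov's inequality, $P_\Omega$ is within $2C_0\epsilon_n$ of $\Psi$ with probability at least $1/2$. It is within $2C_0\epsilon_n$ of $\Psi^\circ$ with probability at least $P(\mathcal T)/2$. Every constant is at distance at least $C_0\epsilon_n$ from one of these two intervals, and $m\asymp n$. ∎

### A.4 Proof of Theorem 3

We reduce the problem to a normal matrix of fixed size. This idea is due to Tao and Vu (2010), who used it for the smallest singular value.

**Lemma 6.** *Let $m$ and $k$ be fixed, $n\to\infty$ and $\mathrm E\eta^2\log\eta<\infty$. Let $v_1,\dots,v_k$ be deterministic pairs whose Gram matrix, for the inner product of $\|\cdot\|$, tends to $I_k$. Then $A$ is invertible with probability tending to one, and*
$$H=(d_{v_i}^\top A^{-1}d_{v_j})_{i,j\le k}\Rightarrow\mathcal W^{-1},\qquad\mathcal W\sim W_k(m+k-1,I).$$

*Proof of Lemma 6.* Fix a large integer $q$. Choose a set $J$ of $q$ indices on which the $u$-parts of all the $v_i$ have squared norm $O(q/p)$. Let $I$ be its complement, and let $X$ have columns $\sqrt{m+q}\,\rho_I(v_i)$.

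Apply Lemma 2 to the variables in $I$, and use Lemma 3(1). Since $\sum_l\omega_l/l<\infty$, there are numbers $\epsilon_q\to0$ with the following property. For large $n$, with probability at least $1-\epsilon_q$, the set $I$ is regular and
$$\|X^\top X-I_k\|_F\le\epsilon_q,\qquad\max_i(Q_I)_{ii}\le n^{-2c_0}.$$
Condition on columns $(w_j)_{j\in I}$ with these properties.

Write $Q_I=OO^\top$, where $O$ has $q+m-1$ orthonormal columns. Let $W_J$ consist of the columns in $J$, and put $Y=O^\top W_J$ and $\Xi=W_J^\top X$. If $Y$ has rank $q$, then $A$ is invertible, and the block form of (4) is
$$\rho=\rho_I+OY(Y^\top Y)^{-1}(u_J-W_J^\top\rho_I).$$
With (5), this gives
$$H=\frac{X^\top X+(\Xi+o(1))^\top(Y^\top Y)^{-1}(\Xi+o(1))}{m+q}+o(1).\tag{15}$$

The pair $(Y,\Xi)$ is tight. We claim that in every limit law $Y$ is a standard normal matrix independent of $\Xi$. Let $e$ and $\rho$ be bounded linear combinations of the columns of $O$ and $X$, respectively. Then $e\perp\rho$ and $\delta=\max_i|e_i|\to0$.

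At most $C/\delta$ indices have $|\rho_i|>\sqrt\delta$, and $e$ has squared norm $O(\delta)$ on them. Lindeberg's theorem on the other indices gives
$$\mathrm E\exp\{i(e+\rho)^\top w_j\}-\exp(-|e|^2/2)\,\mathrm E\exp(i\rho^\top w_j)\to0 .$$
The claim follows, since the columns $w_j$ are independent.

Lemma 1(1) with parameter $q$ gives $\mathrm E\|\Xi^\top\Xi/q-X^\top X\|_F\le C_k\omega_q$. By (F3), in a limit law and given $\Xi$ of full rank, $\Xi^\top(Y^\top Y)^{-1}\Xi$ is distributed as $(\Xi^\top\Xi)^{1/2}\mathcal W^{-1}(\Xi^\top\Xi)^{1/2}$. Let $n\to\infty$ and then $q\to\infty$ in (15). ∎

Take $v$ from (12), so that $\sqrt{V/n}\to a$. Let $z^{(1)},\dots,z^{(k)}$ be independent new observations from $\Pi_1$. Put $v_0=v/\sqrt V$ and $v_i=(0,z^{(i)}/\sqrt n)$.

The Gram matrix of these $k+1$ pairs tends to the identity in probability, and the pairs are independent of the training data. Applying Lemma 6 conditionally on them shows that $H=(H_{ij})_{0\le i,j\le k}$ converges in law to the inverse of a $W_{k+1}(m+k,I)$ matrix.

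Lemma 6 also gives $\bar x^\top A^{-1}\bar x=O_P(n/n_*)$ and $(\alpha_1-\alpha_2)z^{(i)\top}A^{-1}z^{(i)}=O_P(n/n_*)$. Using $\alpha_2(\bar y+\mu)=d_v+\alpha_1\bar x$ and $V\ge n/(4n_*)$, we obtain
$$\frac{K(z^{(i)})}{\sqrt{nV}}=2H_{0i}-\alpha_2^{-1}\sqrt{V/n}\,H_{00}+O_P(n_*^{-1/2}).$$
By (F3), $(H_{0i}/H_{00})_{1\le i\le k}\Rightarrow g/\chi_{m+1}$, with $g\sim N(0,I_k)$ independent of $\chi_{m+1}$. Since $\mathrm EP_\Omega^k$ is the probability that all $k$ observations are misclassified,
$$\mathrm EP_\Omega^k\to P\big(g_i>a\chi_{m+1}/2\text{ for all }i\big)=\mathrm E\,\Phi(-a\chi_{m+1}/2)^k .$$
Convergence of all moments on $[0,1]$ proves Theorem 3. ∎

## References

Bai ZD, Miao BQ, Pan GM (2007) On asymptotics of eigenvectors of large sample covariance matrix. Ann Probab 35:1532–1572

Bloemendal A, Erdős L, Knowles A, Yau HT, Yin J (2014) Isotropic local laws for sample covariance and generalized Wigner matrices. Electron J Probab 19, no. 33

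El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013) On robust regression with high-dimensional predictors. Proc Natl Acad Sci USA 110:14557–14562

Esseen CG (1945) Fourier analysis of distribution functions. Acta Math 77:1–125

Esseen CG (1966) On the Kolmogorov–Rogozin inequality for the concentration function. Z Wahrsch Verw Gebiete 5:210–216

Fujikoshi Y (2019) Computable error bounds for asymptotic approximations of the quadratic discriminant function. Technical Report 19-06, Hiroshima University

Li Z, Yao J (2016) On two simple and effective procedures for high dimensional classification of general populations. Stat Papers 57:381–405; arXiv:1501.01763

Ma R, Misiakiewicz T (2026) The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440

Mai X, Liao Z (2024) The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609

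Muirhead RJ (1982) Aspects of multivariate statistical theory. Wiley, New York

Saranadasa H (1993) Asymptotic expansion of the misclassification probabilities of D- and A-criteria for discrimination from two high dimensional populations using the theory of large dimensional random matrices. J Multivar Anal 46:154–174

Steinberger L, Leeb H (2023) Conditional predictive inference for stable algorithms. Ann Stat 51:290–311

Talagrand M (1996) A new look at independence. Ann Probab 24:1–34

Tao T, Vu V (2010) Random matrices: the distribution of the smallest singular values. Geom Funct Anal 20:260–297

Wang C, Jiang B (2018) On the dimension effect of regularized linear discriminant analysis. Electron J Stat 12:2709–2742

Yaakoubi C, Louart C, Tiomoko M, Liao Z (2026) Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146

Yamada T, Sakurai T, Fujikoshi Y (2017) High-dimensional asymptotic results for EPMCs of W- and Z-rules. Technical Report 17-12, Hiroshima University
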